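# Agnostic Tomography of Shallow Lattice Circuits in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an agnostic tomography algorithm for the $n$-qubit states prepared by constant-depth circuits of arbitrary nearest-neighbor gates on a lattice of any fixed dimension. Given copies of an arbitrary mixed state $\rho$, it runs in time $\mathsf{poly}(n/\varepsilon)$ and outputs a circuit for a state whose fidelity with $\rho$ is at least $\mathsf{OPT}-\varepsilon$, where $\mathsf{OPT}$ is the best fidelity in the class. Nothing is assumed about $\mathsf{OPT}$. This answers, for lattices, a question of Grewal, Iyer, Kretschmer, and Liang. The algorithm is improper, as it must be unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

The main step is a list decoder. It recovers the local marginals of any shallow state that has fidelity $\tau$ with $\rho$, up to total squared error $O(\log(n/\tau))$, in time $\mathsf{poly}(n/\tau)$.

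## 1 Introduction

Locality is what makes many quantum systems describable at all. A few layers of nearest-neighbor gates are specified by $O(n)$ parameters, although the state they prepare has $2^n$ amplitudes. Such *shallow states* model the trivial phase of matter and are a standard variational ansatz. They are also far from classical: in two dimensions they include cluster states, which are universal for measurement-based computation.

Shallow states on a lattice can be learned in polynomial time [HLB+24, LL24, KKR24]. The algorithms estimate local marginals and then assemble a circuit from them, so they need the input to be extremely close to a shallow state. A state produced in a laboratory rarely is. Even if each gate fails with probability only $1/n$, the fidelity with the intended state is a constant less than one.

### 1.1 Agnostic Tomography

Grewal, Iyer, Kretschmer, and Liang [GIKL24] formalized learning without such a promise.

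**Definition 1.1 (Agnostic tomography).** Let $\mathcal C$ be a class of pure states. An agnostic tomography algorithm for $\mathcal C$ receives $\varepsilon\in(0,1)$ and copies of any mixed state $\rho$. It must succinctly describe a state $|\xi\rangle$ with
$$\langle\xi|\rho|\xi\rangle\ge\mathsf{OPT}-\varepsilon,\qquad \mathsf{OPT}:=\sup_{\phi\in\mathcal C}\langle\phi|\rho|\phi\rangle .$$
It is *proper* if $|\xi\rangle\in\mathcal C$.

They solved this problem for stabilizer product states in quasipolynomial time, and asked whether outputs of low-depth circuits admit an efficient algorithm.

To see the difficulty, let $\rho$ be an equal mixture of one hundred shallow states. Its marginals need not resemble those of any component. Even if we could unmix each marginal, we would still have to make consistent choices across the whole lattice. In general $\rho$ need not contain the best state as a component at all, and the gates vary over a continuum.

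### 1.2 Our Result

Let $\Lambda\subset\mathbb Z^D$ be any set of $n$ sites, with one qubit at each. A *depth-$d$ circuit* has $d$ layers of disjoint gates. Each gate is an arbitrary unitary on one site, or on two sites at $\ell_\infty$ distance one. Let $\mathcal C_d$ be the set of states that such circuits prepare from $|0^n\rangle$. The learner knows $\Lambda$ and $d$, but not the positions of the gates.

**Theorem 1.2.** *Fix $d$ and $D$. There is an algorithm that, given $\varepsilon$ and copies of an arbitrary state $\rho$, runs in time $\mathsf{poly}(n/\varepsilon)$ and outputs a quantum circuit with ancillas. With probability at least $2/3$, the state of the circuit's $n$ output qubits is within trace distance $\varepsilon$ of its top eigenvector $|\xi\rangle$, and*
$$\langle\xi|\rho|\xi\rangle\ge\max_{\phi\in\mathcal C_d}\langle\phi|\rho|\phi\rangle-\varepsilon .$$

The exponent depends only on $d$ and $D$, so the theorem is meaningful even when $\mathsf{OPT}=1/\mathsf{poly}(n)$. Repetition amplifies the success probability.

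The output circuit has polynomial size but is not shallow. A proper version of the theorem is unlikely. If no two sites are adjacent, $\mathcal C_d$ is the class of product states, and proper agnostic tomography of that class in time $\mathsf{poly}(n/\varepsilon)$ implies $\mathsf{NP}\subseteq\mathsf{BQP}$ [BBK+24, Theorem 1.2].

Along the way we prove a list-decoding theorem. Let $\mu_x$ denote the marginal of $\phi$ on the ball of radius $3d$ around $x$.

**Theorem 1.3.** *Fix $d$ and $D$. Given $\tau\in(0,1/2]$ and copies of $\rho$, one can compute in time $\mathsf{poly}(n/\tau)$ a list of tuples $(\nu_x)_{x\in\Lambda}$ with the following property. For each $\phi\in\mathcal C_d$ with $\langle\phi|\rho|\phi\rangle\ge\tau$, with probability at least $7/8$ some tuple in the list satisfies*
$$\sum_{x\in\Lambda}\|\nu_x-\mu_x\|_2^2=O(\log(n/\tau)).$$

For $\tau=1/n$ this error is optimal up to a constant. Indeed, $|0^n\rangle$ has fidelity at least $1/n$ with every state obtained by changing $\lfloor\log_2 n\rfloor$ of its qubits to $|+\rangle$, and superpolynomially many of these states differ pairwise on $\Omega(\log n)$ sites.

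### 1.3 Main Ideas

Fix a shallow state $\phi$ that has fidelity $\tau$ with $\rho$, and let $L$ be of order $\log(n/\tau)$. Any experiment that fails with probability at most $\tau/4$ on $\phi$ succeeds with probability at least $\tau/4$ on $\rho$. So we may treat a constant number of copies of $\rho$ as copies of $\phi$, at a polynomial cost. Our plan is to halve the squared error in the marginals at such a cost, and to repeat this $\log n$ times. Resampling the list after each round keeps the costs from multiplying.

Consider first a product state. A known sweep finds a subspace of polynomial dimension, spanned by matrix product states, that overlaps the target. We use the maximally mixed state on this subspace as a *predictor*. We simulate measuring its registers one at a time, and before each measurement we record the top eigenvector of the conditional state. The recorded vectors have total error $O(L)$. Importantly, the constant does not depend on the dimension of the registers.

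Now suppose that we know the marginals of a shallow state to squared error $E$. We approximately undo the circuit on well-separated blocks of width about $\ell$, which leaves $O(E)$ excitations. Only the excitations near the boundary of a block can make that block mixed. The blocks therefore form a product state of total impurity $O(E/\ell)$, and we learn it to error $O((E/\ell+L)\log\ell)$. Since the constants are dimension-free, a large constant $\ell$ makes this a contraction.

Once the error is $O(L)$, we build a shallow circuit $W$ whose output differs from $\phi$ by $O(L)$ local excitations. This does not yet solve the problem, because that output could be orthogonal to $\rho$. We show that, in the basis defined by $W$, the target is exactly an average of vectors that factor over random blocks of logarithmic size, with only a polynomial loss in norm. The sweep is then a weak learner, and boosting gives fidelity $\mathsf{OPT}-\varepsilon$.

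One complication is that $W$ uses ancillas, which could leave the hypothesis mixed. We defer its treatment to Appendix A.

### 1.4 Related Work

Shadow tomography solves our problem with polynomially many copies but exponential time [Aar18]. Time-efficient agnostic algorithms are known for stabilizer states [CGYZ24, ADGG26], product states [BBK+24, BHN26], and matrix product states [BBK+24, CC26]. Caro, McHugh, and Strelchuk [CMS26] treat tensor networks at a cost governed by parameters of the underlying graph. Shallow states on a square grid can require bond dimension $2^{\Omega(\sqrt n)}$ as matrix product states. We know of no earlier polynomial-time algorithm meeting Definition 1.1 for shallow circuits with $D\ge2$, even for constant $\varepsilon$.

Several of our ingredients come from earlier work.

- The sweep (Lemma 2.5) is due to Cramer et al. [CPF+10], and its agnostic analysis to Bakshi et al. [BBK+24].
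- The circuit $W$ (Lemma 3.5) is the construction of Landau and Liu [LL24]. We add an energy bound that is linear in the squared error.
- Lemma 3.7 adapts the ridge boosting of Arunachalam and Dutt [AD26].
- The split into heavy and light sites in Lemma 3.6 is used in classical simulation [BGL24, CGN+26].
- Random grouping of registers appears, for another purpose, in [BHN26], and conditioning on measurement outcomes is familiar from de Finetti arguments [BH16].
- List reduction [DKS18] and implicitly represented moment tensors [LiuLi22] play related roles in classical statistics.

The main new steps are the contraction in Lemmas 3.1–3.3, the expansion in Lemma 3.6, and the removal of the ancillas.

## 2 Preliminaries

Fix $d,D\ge1$, a parameter $\tau\le1/(16n)$, and $L:=\log(1/\tau)$. Logarithms are natural. *Polynomial* means at most $\tau^{-O(1)}$. The letter $C$ denotes constants that depend only on $d$ and $D$ and may change from line to line.

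We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. For unit vectors, $\iota(v,w):=1-|\langle v|w\rangle|^2$. As usual, we allow arbitrary two-qubit gates and exact real arithmetic.

### 2.1 Probability

If $X_i\in[0,b]$ are independent and $\sum_i\mathbb E X_i\le a$, the Chernoff bound gives
$$\Pr\Big[\sum_iX_i>2a+bt\Big]\le e^{-t}.\tag{1}$$

The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ is multiplicative, does not decrease under channels, and is at most $1-\|\rho-\sigma\|_1^2/4$. Moreover, $\arccos\sqrt F$ is a metric.

**Lemma 2.1.** *Suppose $F(\rho,\sigma)\ge\gamma$. If an experiment succeeds with probability at least $1-\gamma/4$ on $\sigma$, it succeeds with probability at least $\gamma/4$ on $\rho$.*

*Proof.* Let $p$ and $q$ be the success probabilities on $\rho$ and $\sigma$. Then $\sqrt\gamma\le\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt p+\sqrt\gamma/2$. ∎

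Next is the standard bound for least squares. It lets a single noisy sample choose among many candidates.

**Lemma 2.2.** *Let $\mathcal M$ be a finite subset of a Euclidean space, $\mu$ a point, and $Y$ a random point. Suppose that $\mathbb E e^{\langle Y-\mu,\theta\rangle}\le e^{\kappa\|\theta\|^2}$ whenever $\theta=(a-b)/(8\kappa)$ with $a,b\in\mathcal M$. With probability at least $1-\delta$, the point $\hat a\in\mathcal M$ nearest to $Y$ satisfies*
$$\|\hat a-\mu\|^2\le3\min_{b\in\mathcal M}\|b-\mu\|^2+32\kappa\log(|\mathcal M|/\delta).$$

*Proof.* Let $b$ attain the minimum. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $a\in\mathcal M$ has
$$\langle Y-\mu,a-b\rangle\le\|a-b\|^2/8+8\kappa\log(|\mathcal M|/\delta).$$
The choice of $\hat a$ gives $\|\hat a-\mu\|^2\le\|b-\mu\|^2+2\langle Y-\mu,\hat a-b\rangle$. Substitute, use $\|\hat a-b\|^2\le2\|\hat a-\mu\|^2+2\|b-\mu\|^2$, and rearrange. ∎

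### 2.2 Shadows

Measuring a state $\sigma$ on $\mathbb C^N$ in a Haar-random basis gives a unit vector $u$ with density $N\langle u|\sigma|u\rangle$. The *shadow* $Y:=(N+1)|u\rangle\langle u|-I$ has mean $\sigma$ [HKP20].

**Lemma 2.3.** *Let $X=|w\rangle\langle w|-|v\rangle\langle v|$ for unit vectors $v,w$, and let $Z=\operatorname{tr}(XY)$. Then $\mathbb E Z^2\le12\,\iota(v,w)$. Also, $\mathbb E e^{s(Z-\mathbb EZ)}\le e^{4s^2\|X\|_2^2}$ for $|s|\le1/8$.*

*Proof.* For any unit vector $y$, Hölder's inequality gives
$$\mathbb E|\langle y|u\rangle|^{2r}\le N\int|\langle y|u\rangle|^{2r+2}\,du=\frac{(r+1)!\,N!}{(N+r)!}\le\frac{(r+1)!}{(N+1)^r}.$$
The nonzero eigenvalues of $X$ are $\pm\sqrt t$, where $t=\iota(v,w)=\|X\|_2^2/2$. Hence $\mathbb E|Z|^r\le2(r+1)!\,t^{r/2}$. Taking $r=2$ gives the first claim. Summing the exponential series gives $\mathbb Ee^{sZ}\le1+s\,\mathbb EZ+8s^2t$, and hence the second. ∎

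### 2.3 Shallow Circuits

For $A\subseteq\mathbb Z^D$, let $A^{+r}$ be the set of points within $\ell_\infty$ distance $r$ of $A$. A set used as a register is understood to be intersected with $\Lambda$. A depth-$d$ circuit spreads an operator on $A$ to $A^{+d}$. Consequently, the marginal of a depth-$d$ state on regions at pairwise distance greater than $2d$ is a product state.

From now on, fix $|\phi\rangle=U|0\rangle\in\mathcal C_d$ with $\langle\phi|\rho|\phi\rangle\ge\tau$. Its parent Hamiltonian is
$$H:=\sum_xh_x,\qquad h_x:=U|1\rangle\langle1|_xU^\dagger .$$

The *profile* of a state $\psi$ is the tuple $\mu(\psi)$ of its marginals on the balls $x^{+3d}$, for $x\in\Lambda$. We abbreviate $\mu:=\mu(\phi)$. For tuples of Hermitian matrices, put $\|\nu\|_A^2:=\sum_{x\in A}\|\nu_x\|_2^2$ and $\|\nu\|:=\|\nu\|_\Lambda$. The *shadow profile* of a copy is obtained by taking a shadow of every qubit and forming their tensor product on each ball.

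For a depth-$d$ circuit $V$, let $a_V(x)$ be the probability that qubit $x$ of $V^\dagger|\phi\rangle$ is measured to be $1$.

**Lemma 2.4.** *Let $|\psi\rangle=V|0\rangle\in\mathcal C_d$.*

*(a) $a_V(x)\le C\|\mu(\psi)_x-\mu_x\|_2^2$.*

*(b) If the marginals of $\psi$ and $\phi$ on $A^{+3d}$ have fidelity $f$, then $\|\mu(\psi)-\mu\|_A^2\le C\log(1/f)$.*

*(c) The shadow profile $Y$ of $\phi$ has mean $\mu$, and $\mathbb Ee^{\langle Y-\mu,\theta\rangle}\le e^{C\|\theta\|^2}$ for all $\theta$.*

*Proof.* (a) Put $a=a_V(x)$, $g=V|1\rangle\langle1|_xV^\dagger$, and $P=U|0\rangle\langle0|_{x^{+2d}}U^\dagger$. Since $U^\dagger gU$ is supported on $x^{+2d}$, we have $PgP=aP$. Thus $\|gP\|=\sqrt a$. The operator $gP$ is supported on $x^{+3d}$, and it has expectation $a$ in $\phi$ and $0$ in $\psi$. Therefore $a\le\sqrt a\,\|\mu(\psi)_x-\mu_x\|_1$. The claim follows because the ball has constant size.

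(b) Partition $A$ into $(8d+1)^D$ classes by residue modulo $8d+1$. Both states are products across the balls of one class. Hence
$$f\le\prod_x\big(1-\|\mu(\psi)_x-\mu_x\|_1^2/4\big),$$
where $x$ ranges over the class. Take logarithms and sum over classes.

(c) Within a class, the $Y_x$ are independent and bounded by a constant. Apply Hoeffding's lemma within each class and Hölder's inequality across classes. ∎

We will often fit a circuit to an estimated profile. Let $Q$ be a cube of constant size, and let $\nu$ have bounded entries. The routine $\mathsf{Fit}(\nu,Q)$ returns a depth-$d$ circuit $V$, acting within $Q^{+4d}$, that minimizes $\|\mu(V|0\rangle)-\nu\|_Q^2$ up to additive error $\tau$. There are constantly many layouts and real parameters, so a grid search takes polynomial time.

The gates of $U$ inside $Q^{+4d}$ form one competitor, and its profile agrees with $\mu$ on $Q$. The triangle inequality and Lemma 2.4(a) therefore give
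$$\sum_{x\in Q}a_V(x)\le C\big(\|\nu-\mu\|_Q^2+\tau\big),\tag{2}$$
with $C$ independent of the size of $Q$.

### 2.4 Quantum Subroutines

A unit vector is *preparable* if we have a polynomial-size unitary circuit for it. This includes matrix product states of polynomial bond dimension [SSV+05]. An operator is *implementable* if we can block-encode it, with a fixed polynomial normalization, to any inverse-polynomial error in polynomial time. We use the following standard facts [GSLW19].

- Adjoints, products of two, and linear combinations with polynomially many polynomially bounded coefficients preserve implementability.
- If $b$ and $b'$ are preparable, then $|b\rangle\langle b'|$ and its partial traces are implementable.
- If $X$ is Hermitian and implementable, then so is $f(X)$, for any efficiently computable $f:\mathbb R\to[0,1]$ with polynomial Lipschitz constant. This follows from Jackson's theorem and singular value transformation.

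The number of calls we make to a block-encoding never depends on its error. We can thus make the total error negligible, and we treat block-encodings as exact.

A subnormalized state is *available* if we can prepare it, scaled by a known inverse-polynomial factor, on a heralded branch of an efficient procedure. Its matrix elements between preparable vectors can then be estimated to inverse-polynomial accuracy by Hadamard and swap tests.

**Lemma 2.5 (Sweep; based on [CPF+10, BBK+24]).** *Let $\varrho$ be an available subnormalized state on $m$ registers of dimension at most $N$, and let $\gamma\in(0,1)$. In time $\mathsf{poly}(m,N,1/\gamma,1/\tau)$ one can find a projector $\Pi$ of rank at most $12m^2/\gamma$, given by an orthonormal basis of matrix product states. With probability at least $1/2$, for every unit product vector $v$ with $\langle v|\varrho|v\rangle\ge\gamma$,*
$$\langle v|\Pi|v\rangle\ge\gamma/4\qquad\text{and}\qquad\operatorname{tr}(\Pi\varrho)\ge\gamma/4 .$$

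*Proof.* Let $\zeta=\gamma/(12m^2)$ and $\Pi_0=1$. Given $\Pi_{j-1}$, put $P_j=\Pi_{j-1}\otimes I$ on the first $j$ registers. Estimate $P_j\varrho_{\le j}P_j$ to operator norm $\zeta$, and let $\Pi_j$ project onto the eigenvectors of the estimate with eigenvalue at least $2\zeta$. Output $\Pi=\Pi_m$, or output $0$ if some rank exceeds $1/\zeta$. The nested subspaces give a matrix product representation.

Take enough copies that all estimates are accurate with probability at least $1/2$. In that case $\varrho_{\le j}$, compressed to the range of $\Pi_j$, is at least $\zeta$, so no rank exceeds $1/\zeta$. Compressed to the range of $P_j-\Pi_j$, it is at most $3\zeta$.

For a product vector $v$ we have
$$(I-\Pi)v=\sum_j\big((P_j-\Pi_j)v_{\le j}\big)\otimes v_{>j}.$$
Hence $\|\varrho^{1/2}(I-\Pi)v\|\le m\sqrt{3\zeta}=\sqrt\gamma/2$, and so $\|\varrho^{1/2}\Pi v\|^2\ge\gamma/4$. Both quantities in the statement are at least this large. ∎

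## 3 Algorithm and Analysis

We state the algorithm first. Its four subroutines, the constant $C_0$, and the inverse polynomial $\beta$ are specified in the lemmas that follow.

> **Algorithm 1: Shallow State Approximation**
>
> **Input:** Copies of $\rho$, and $0<\varepsilon<1$.
>
> 1. Set $\tau:=\varepsilon/(16n)$, $\mathcal L:=\{0\}$, and $E:=n$.
> 2. Repeat $\lceil\log_2n\rceil$ times:
>    - (a) Run $\mathsf{Improve}(\nu,E)$ polynomially many times for each $\nu\in\mathcal L$. Let $\mathcal M$ be the set of outputs.
>    - (b) Draw $\lceil4L/\tau\rceil$ fresh shadow profiles of $\rho$. Replace $\mathcal L$ by their nearest points in $\mathcal M$.
>    - (c) Set $E:=E/2+C_0L$.
> 3. For each $\nu\in\mathcal L$, let $W:=\mathsf{Frame}(\nu)$, and let $\alpha$ be the ancilla marginal of $W|0\rangle$. Repeat polynomially many times:
>    - (a) Set $\Phi:=\mathsf{Decouple}(W)$.
>    - (b) Set $(b_1,\dots,b_M):=\mathsf{Boost}(W,\Phi,\rho\otimes\Phi\alpha\Phi^\dagger,\beta^6)$.
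>    - (c) Find $c$ maximizing an estimate of the ratio (8). Record a circuit that prepares $\sum_ic_i\Phi b_i$, normalized, and discards the ancillas.
> 4. For the output state $\sigma$ of each recorded circuit, estimate $\operatorname{tr}(\sigma^2)$ and $\operatorname{tr}(\rho\sigma)$ to within $\tau$. Among the circuits with estimated purity at least $1-3\tau$, return one with the largest estimated overlap.

### 3.1 Correctness

We begin with product states. The first lemma turns a state that merely overlaps a product vector into an accurate guess for that vector.

**Lemma 3.1.** *Let $v=\bigotimes_jv_j$ be a unit product vector, and let $\omega$ be a state with $\langle v|\omega|v\rangle\ge f$. Measure the registers of $\omega$ in order, in Haar-random bases. Let $w_j$ be a top eigenvector of the state of register $j$, conditioned on the earlier outcomes. With probability at least $f/4$,*
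$$\sum_j\iota(v_j,w_j)\le48\log(4/f).$$

*Proof.* Let $P$ and $Q$ be the densities of the outcome sequence under $\omega$ and $v$. Let $P_j$ and $Q_j$ be the conditional densities of outcome $j$. Put $s_j=\int\sqrt{P_jQ_j}$, which is a function of the earlier outcomes. Then
$$\sqrt{PQ}=\Big(\prod_js_j\Big)\prod_j\frac{\sqrt{P_jQ_j}}{s_j},$$
and the last product is a probability density.

We know that $\int\sqrt{PQ}\ge\sqrt f$. The sequences with $\prod_js_j<\sqrt f/2$ contribute at most $\sqrt f/2$ to this integral. By Cauchy–Schwarz, the other sequences have $P$-probability at least $f/4$. Each of them satisfies $\sum_j(1-s_j)\le\frac12\log(4/f)$.

It remains to show that $t:=\iota(v_j,w_j)$ is at most $96(1-s_j)$. Take $Z$ from Lemma 2.3 for the pair $v_j,w_j$. Its mean under $Q_j$ is $-t$. Its mean under $P_j$ is nonnegative, because $w_j$ is a top eigenvector. Therefore
$$t^2\le\Big(\int Z\,(P_j-Q_j)\Big)^2\le\int\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2\int Z^2\big(\sqrt{P_j}+\sqrt{Q_j}\big)^2\le2(1-s_j)\cdot48t.\qquad∎$$

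The blocks of a shallow state are not exactly pure, and their total impurity may be far larger than $L$. The next lemma tolerates this.

**Lemma 3.2.** *Let $\sigma=\bigotimes_{j=1}^m\sigma_j$ be a state on $m\le n$ registers of dimension at most $N$, with*
$$\sum_j(1-\|\sigma_j\|)\le k\qquad\text{and}\qquad\sum_j(1-\langle0|\sigma_j|0\rangle)\le E .$$
*There is an algorithm that takes $k$, a number $\eta\in(0,1/3]$, and copies of a state $\varrho$ with $F(\varrho,\sigma)\ge\tau$, and runs in time $\mathsf{poly}(N,\tau^{-\log(1/\eta)})$. With probability at least $\tau/8$, it outputs unit vectors $w_j$ with*
$$\sum_j(1-\langle w_j|\sigma_j|w_j\rangle)=O\big(\eta E+(k+L)\log(1/\eta)\big).\tag{3}$$
*The constant in (3) is absolute. In particular, it does not depend on $N$.*

*Proof.* We may assume $k\le m$. Let $v_j$ be a top eigenvector of $\sigma_j$, and put $E_j=1-\langle0|\sigma_j|0\rangle$. Since $\langle0|\sigma_j|0\rangle\le|\langle0|v_j\rangle|^2+1-\|\sigma_j\|$, we have $\iota(v_j,|0\rangle)\le2E_j$.

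Assign the registers independently and uniformly to $G=\max\{1,\lceil k/L\rceil\}$ groups. By (1), except with probability $G\tau\le1/16$, every group $S$ has $\sum_{j\in S}(1-\|\sigma_j\|)\le3L$. Assume that this holds.

*A list for each group.* Fix a group $S$. For the analysis, imagine testing each of its registers against $v_j$, and let $X$ be the set of registers that fail. Under $\sigma$, (1) gives $|X|\le8L$ except with probability $\tau^2$. By Lemma 2.1, $|X|\le8L$ has probability at least $\tau/4$ under $\varrho$.

Let $T\subseteq S$ contain each register independently with probability $\eta$. Call $T$ *cheap* if
$$\sum_{j\in T}\iota(v_j,|0\rangle)\le8L+4\eta\sum_{j\in S}E_j .$$
Any fixed $X$ of size at most $8L$ lies in $T$ with probability at least $\eta^{8L}$. Conditioned on this, $T$ is cheap with probability at least $1/2$, by Markov's inequality.

Now $\Pr_\varrho[X\subseteq T]$ is exactly the fidelity $f(T)$ of $\varrho_{S\setminus T}$ with $\bigotimes_{j\in S\setminus T}v_j$. Thus
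$$\mathbb E_T\big[f(T)\,\mathbf 1_{T\text{ cheap}}\big]\ge2\gamma,\qquad\gamma:=\tau\eta^{8L}/16 .$$
So with probability at least $\gamma$, the set $T$ is cheap and $f(T)\ge\gamma$.

One *trial* draws $T$ and runs the sweep on $\varrho_{S\setminus T}$ with parameter $\gamma$. It then simulates the process of Lemma 3.1 on $\omega=\Pi/\operatorname{tr}\Pi$, which is efficient because $\omega$ is an explicit mixture of matrix product states. It sets $w_j=|0\rangle$ for $j\in T$, and for all $j$ if $\Pi=0$.

When $f(T)\ge\gamma$ and the sweep succeeds, Lemma 3.1 applies with $f=\gamma^2/(48m^2)$. Hence, with probability at least $p:=\gamma f/8=\tau^{O(\log(1/\eta))}$, a trial achieves
$$\sum_{j\in S}\iota(v_j,w_j)\le O(L\log(1/\eta))+4\eta\sum_{j\in S}E_j .$$
Run $\lceil L/p\rceil$ trials for each group. Except with probability $G\tau\le1/16$, every group's list contains a successful trial.

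*Joining the lists.* Identify a choice of vectors with the tuple $(|w_j\rangle\langle w_j|)_j$, and let $\mathcal M$ be the Cartesian product of the lists. Since $GL\le k+L$, we have $\log|\mathcal M|=O((k+L)\log(1/\eta))$. Also $\sum_j\|\sigma_j-|v_j\rangle\langle v_j|\|_2^2\le2k$. So some member of $\mathcal M$ has squared distance from $(\sigma_j)_j$ bounded as in (3).

Take a shadow of each register of one fresh copy, and output the nearest member of $\mathcal M$. This member can be found one group at a time. By Lemma 2.3, Lemma 2.2 applies to a copy of $\sigma$ with $\kappa=4$ and $\delta=\tau/4$.

Lemma 2.1 now shows that, with probability at least $\tau/4$ under $\varrho$, the squared distance of the output from $(\sigma_j)_j$ is bounded as in (3). The same is then true of $\sum_j\iota(v_j,w_j)$. Finally,
$$1-\langle w_j|\sigma_j|w_j\rangle\le1-\|\sigma_j\|+\iota(v_j,w_j).\qquad∎$$

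We come to the central lemma, which reduces the error in a profile by a constant factor.

**Lemma 3.3.** *There is a polynomial-time routine $\mathsf{Improve}(\nu,E)$ with the following guarantee. If $E\ge1$ and $\|\nu-\mu\|^2\le E$, then with inverse-polynomial probability its output $\nu'$ satisfies*
$$\|\nu'-\mu\|^2\le E/6+O(L).$$

*Proof.* Let $\ell\ge8d$ be a constant multiple of $4d$, to be chosen at the end. Constants denoted $C$ or $C_1$ do not depend on $\ell$.

Tile $\mathbb Z^D$ with cubes of side $\ell$, and call those that meet $\Lambda$ *cells*. Color the cells periodically with $7^D$ colors, so that cells of one color are at distance greater than $6\ell$. For each cell $A$, let $V_A=\mathsf{Fit}(\nu,A^{+2\ell})$. This circuit acts within $\hat A:=A^{+(2\ell+4d)}$. For cells of one color, the regions $\hat A$ are at distance greater than $2d$, so the marginal of $\phi$ on them is a product state.

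Each site lies in at most $5^D$ of the sets $A^{+2\ell}$. By (2),
$$\sum_A\sum_{x\in A^{+2\ell}}a_{V_A}(x)\le C_1E.\tag{4}$$

*Step 1: learn the blocks.* For $r\in\{\ell,\ell+4d,\dots,2\ell-4d\}$, consider the shells $S_A=A^{+(r+4d)}\setminus A^{+r}$. For some $r$, these shells contribute at most $k:=4dC_1E/\ell$ to (4). Guess this $r$ at random.

Let $\sigma_A$ be the marginal on $A^{+r}$ of the depth-$2d$ state $V_A^\dagger|\phi\rangle$. Off the shell, the marginal of this pure state is the tensor product of $\sigma_A$ with a state on the exterior. That tensor product has the same nonzero spectrum as the marginal on the shell. Therefore
$$\|\sigma_A\|\ \ge\ \Pr[\text{all qubits of }S_A\text{ are }0]\ \ge\ 1-\sum_{x\in S_A}a_{V_A}(x).$$
It follows that $\sum_A(1-\|\sigma_A\|)\le k$. By (4), we also have $\sum_A(1-\langle0|\sigma_A|0\rangle)\le C_1E$.

For each color, consider the channel that applies the circuits $V_A^\dagger$ of that color and keeps the registers $A^{+r}$. It maps $\phi$ to $\bigotimes_A\sigma_A$, so it maps $\rho$ to a state of fidelity at least $\tau$ with that product. Apply Lemma 3.2 with $\eta=1/\ell$, once per color. With inverse-polynomial probability we obtain vectors $w_A$ for which the numbers $q_A:=1-\langle w_A|\sigma_A|w_A\rangle$ satisfy
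$$\sum_Aq_A\le C(E/\ell+L)\log\ell.\tag{5}$$
Condition on these vectors.

*Step 2: return to marginals.* For each cell, find by grid search a state $\psi_A\in\mathcal C_d$ that maximizes, up to additive error $\tau$, the overlap of $w_A$ with the marginal of $V_A^\dagger|\psi_A\rangle$ on $A^{+r}$. Only constantly many gates affect this overlap. Since $\phi$ is a competitor, the overlap is at least $1-q_A-\tau$. Put $\tilde\nu_x=\mu(\psi_A)_x$ for $x\in A$.

Suppose that $q_A\le1/8$. By the triangle inequality for $\arccos\sqrt F$, the marginals of $V_A^\dagger\phi$ and $V_A^\dagger\psi_A$ on $A^{+r}$ have fidelity at least
$$(1-2(q_A+\tau))^2\ge e^{-6(q_A+\tau)}.$$
Since $r\ge4d$, one channel maps these two marginals to those of $\phi$ and $\psi_A$ on $A^{+3d}$. Lemma 2.4(b) gives $\|\tilde\nu-\mu\|_A^2\le C(q_A+\tau)$.

When $q_A>1/8$, we have only the trivial bound $2\ell^D$. That loss would cancel the gain in (5), so we need one more step.

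*Step 3: repair the bad cells.* Let $s=\lceil8\log(2\ell^D)\rceil$. For each color take $s$ fresh copies. On each copy, and for every cell $A$ of that color, apply $V_A^\dagger$ and test the register $A^{+r}$ against $w_A$. *Flag* $A$ if any of its tests fails.

Let $\bar Y$ be the average of $s\ell^D$ further shadow profiles. Output $\nu'_x=\bar Y_x$ on flagged cells and $\nu'_x=\tilde\nu_x$ on the others.

Suppose for now that all copies used in this step are copies of $\phi$. Put $X_A=\|\nu'-\mu\|_A^2$, which lies in $[0,C\ell^D]$. The cell $A$ is flagged with probability at most $sq_A$, independently of $\bar Y$, and $\mathbb E\|\bar Y-\mu\|_A^2\le C/s$. Hence
$$\mathbb EX_A\le Cq_A+(1-q_A)^s\|\tilde\nu-\mu\|_A^2\le C(q_A+\tau).$$
The last inequality uses Step 2 when $q_A\le1/8$. Otherwise it uses $(7/8)^s\cdot2\ell^D\le1\le8q_A$.

The $X_A$ of one color are independent. This step uses $s'=(7^D+\ell^D)s$ copies, which is a constant. Apply (1) to each color. Except with probability $\tau^{s'}/4$,
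$$\|\nu'-\mu\|^2\le C\sum_A(q_A+\tau)+O_\ell(L)\le\frac{C\log\ell}{\ell}\,E+O_\ell(L).$$
Since $F(\rho^{\otimes s'},\phi^{\otimes s'})\ge\tau^{s'}$, Lemma 2.1 gives the same bound with probability at least $\tau^{s'}/4$ on copies of $\rho$. To finish, choose $\ell$ so that $C(\log\ell)/\ell\le1/6$. ∎

**Lemma 3.4.** *With probability at least $7/8$, after Line 2 some $\nu\in\mathcal L$ has $\|\nu-\mu\|^2=O(L)$.*

*Proof.* We maintain that some $\nu\in\mathcal L$ has $\|\nu-\mu\|^2\le E$. This holds initially, because $\|\mu\|^2\le n$.

With enough repetitions in Line 2(a), the set $\mathcal M$ contains a point of squared error at most $E/6+O(L)$, except with probability $\tau$. Moreover, $\log|\mathcal M|=O(L)$.

Combine Lemmas 2.4(c), 2.2, and 2.1. With probability at least $\tau/4$, each point chosen in Line 2(b) has squared error at most
$$3\big(E/6+O(L)\big)+O(L)\le E/2+C_0L .$$
This inequality defines $C_0$. The probability that all the chosen points fail is at most $\tau$.

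The total failure probability is at most $2\tau\lceil\log_2n\rceil\le1/8$. At the end, $E\le1+2C_0L$. ∎

This proves Theorem 1.3, after replacing its $\tau$ by $\min\{\tau,1/(16n)\}$. We now turn a good profile into a hypothesis. The first step is to assemble local fits into one circuit, even though they may disagree with each other.

**Lemma 3.5.** *Let $J=2^D$ and $r_0=2dJ$. There is a polynomial-time routine $\mathsf{Frame}(\nu)$ that outputs a circuit $W$, with $J$ ancillas per site, which spreads operators by distance at most $r_0$. The state $|\Omega\rangle:=W|0\rangle$ satisfies*
$$\langle\Omega|H|\Omega\rangle\le C(\|\nu-\mu\|^2+1).$$

*Proof.* Take the $J$ tilings by cubes of side $8r_0$ with offsets in $\{0,4r_0\}^D$. Trim $r_0$ layers from every face of every tile. Each ball $x^{+r_0}$ lies in a trimmed cube of at least one tiling.

For each trimmed cube $Q$ of tiling $i$ that meets $\Lambda$, put
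$$V_Q=\mathsf{Fit}(\nu,Q),\qquad W_Q=V_Q\,\mathrm{SWAP}_Q\,V_Q^\dagger ,$$
where $\mathrm{SWAP}_Q$ exchanges each qubit of $Q$ with its $i$th ancilla. Since $4d\le r_0$, the $W_Q$ of one tiling have disjoint supports. Let $W$ apply the $J$ tilings in turn. Each of these layers spreads operators by at most $2d$.

We claim that, with the ancillas initialized to zero, the final expectation of $h_x$ does not depend on the initial state of the system. On the system, $W_Q$ acts as the channel that applies $V_Q^\dagger$, resets $Q$, and applies $V_Q$. Evolve $h_x$ backward to the reset of a cube $Q\supseteq x^{+r_0}$. By then its support has radius at most $d+2d(J-1)+d=r_0$. The reset therefore turns it into a scalar, which proves the claim.

We may thus start the system in $\phi$. We may also omit every $W_Q$ with $Q$ at distance greater than $r_0+5d$ from $x$, since these lie outside the light cone. Constantly many cubes remain.

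Put $p_Q=\sum_{y\in Q}a_{V_Q}(y)$. The swap fixes the part of $V_Q^\dagger|\phi\rangle|0\rangle$ that is zero on $Q$, so $W_Q$ moves $|\phi\rangle|0\rangle$ by at most $2\sqrt{p_Q}$. Since $h_x|\phi\rangle=0$,
$$\langle\Omega|h_x|\Omega\rangle\le\Big(\sum_{Q\text{ near }x}2\sqrt{p_Q}\Big)^2\le C\sum_{Q\text{ near }x}p_Q .$$
Sum over $x$ and apply (2). ∎

For the next three lemmas, assume that $\langle\Omega|H|\Omega\rangle=O(L)$, with the constant supplied by Lemmas 3.4 and 3.5.

Put $r_1=r_0+d$, and call two sites *linked* if their distance is at most $2r_1$. The resulting graph has degree less than $\Delta:=(4r_1+1)^D$. Let $R\subseteq\Lambda$ contain each site independently with probability $p:=1/(e^2\Delta)$. Partition the sites into the blocks $K^{+r_1}$, one for each connected component $K$ of $R$, together with singletons. The blocks are disjoint because distinct components are not linked.

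Let $\mathcal V_R$ be the set of unit vectors, on system and ancillas, that are products across this partition. A vertex lies in at most $(e\Delta)^t$ connected sets of size $t$, so
$$\Pr[R\text{ has a component of size at least }t]\le ne^{-t}.\tag{6}$$

The following lemma shows that these random product vectors detect the target in every state at once.

**Lemma 3.6.** *There is a known inverse polynomial $\beta\le\tau$ for which the following holds. There exist unit vectors $\phi'$ on the system and $g$ on the ancillas, and a number $\lambda\ge\beta$, with*
$$(\langle\phi'|\otimes I)|\Omega\rangle=\sqrt\lambda\,|g\rangle .$$
*Moreover, for $\chi\in\{\phi\otimes g,\ \phi'\otimes g\}$ and every positive semidefinite $\varrho$,*
$$\mathbb E_R\max_{v\in\mathcal V_R}\langle v|W^\dagger\varrho W|v\rangle\ \ge\ \beta\,\langle\chi|\varrho|\chi\rangle.\tag{7}$$

*Proof.* The projectors $\tilde h_x=W^\dagger h_xW$ commute, and $\tilde h_x$ is supported on $x^{+r_1}$. Measure all of them on $|0\rangle$, obtaining bits $Z_x$ with means $p_x$. Each bit is independent of the family of bits not linked to it. Also $\sum_xp_x=O(L)$.

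Call $x$ *heavy* if $p_x>1/(8\Delta)$, and *light* otherwise. There are $O(L)$ heavy sites. For a light site $x$ we have $p_x\le2p_x\prod_y(1-2p_y)$, where $y$ ranges over the light sites linked to $x$. The Lovász Local Lemma [AS16, Lemma 5.1.1] therefore gives
$$\Pr[Z_x=0\text{ for all light }x]\ge\prod_{x\text{ light}}(1-2p_x)\ge e^{-O(L)}.$$
Hence some string $z$, supported on the heavy sites, has probability $\lambda\ge e^{-O(L)}$. Set $|\phi'\rangle=U|z\rangle$, and define $g$ by the first equation in the statement.

Write $\chi=U|y\rangle\otimes g$, where $y\in\{0,z\}$. Then
$$\sqrt\lambda\,W^\dagger\chi=B\prod_{x\text{ light}}(I-\tilde h_x)|0\rangle,\qquad B:=W^\dagger U\,|y\rangle\langle z|_{\mathrm{heavy}}\,U^\dagger W .$$
The operator $B$ is a contraction on $O(L)$ qubits. Its Pauli expansion $B=\sum_Pc_PP$ therefore has $\sum_P|c_P|\le e^{O(L)}$.

Now define
$$v_R:=\prod_{x\in R,\ x\text{ light}}(I-\tilde h_x/p)\,|0\rangle .$$
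This vector is a product across the partition, and so is $Pv_R$ for every Pauli operator $P$. Because the sites enter $R$ independently,
$$\mathbb E_R\,v_R=\prod_{x\text{ light}}(I-\tilde h_x)|0\rangle .$$
In the same way,
$$\mathbb E_R\|v_R\|^2=\mathbb E_Z\prod_{x\text{ light}}\big(1-p+p(1-Z_x/p)^2\big)\le\mathbb E_Z\,p^{-\sum_xZ_x}.$$
Split the sites into $\Delta$ classes that contain no links. The bits in one class are independent, so Hölder's inequality bounds the last expectation by $\exp(p^{-\Delta}\sum_xp_x)=e^{O(L)}$.

Let $m_R$ denote the maximum in (7). By the triangle inequality and Cauchy–Schwarz,
$$\sqrt\lambda\,\|\varrho^{1/2}\chi\|\le\sum_P|c_P|\ \mathbb E_R\big[\sqrt{m_R}\,\|v_R\|\big]\le e^{O(L)}\sqrt{\mathbb E_R\,m_R}.$$
Squaring proves (7), for a sufficiently small $\beta=\tau^{O(1)}$. ∎

Next we boost this weak guarantee. We allow a filter $\Phi$ on the ancillas, which will serve to keep the hypothesis pure.

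**Lemma 3.7.** *Let $\chi$ be either vector in Lemma 3.6. Let $\Phi$ be an implementable contraction, $\varrho$ an available subnormalized state, and $\zeta$ an inverse polynomial. There is a polynomial-time routine $\mathsf{Boost}(W,\Phi,\varrho,\zeta)$ that outputs preparable vectors $b_1,\dots,b_M$. With probability at least $1/2$, some $\Xi=\sum_ic_i\Phi b_i$ with $\|c\|\le1$ satisfies*
$$\|\Xi\|\le\|\Phi\chi\|\qquad\text{and}\qquad\|\varrho^{1/2}(\Phi\chi-\Xi)\|\le\zeta .$$

*Proof.* Put $\gamma=\beta\zeta^2/2$ and $A_0=0$, and run $\lceil64/\gamma^2\rceil$ rounds. In round $t$, let
$$K_t=(I+A_t)^{-1},\qquad\varrho_t=W^\dagger\Phi^\dagger K_t\,\varrho\,K_t\Phi W .$$
The operator $K_t$ is implementable, so $\varrho_t$ is available.

Draw a fresh set $R$. If it has a component of size at least $\log(2n/\gamma)$, put $\Pi_t=0$. Otherwise every block has $O(L)$ qubits, and we let $\Pi_t$ be the output of the sweep on $\varrho_t$, with the blocks as registers and with parameter $\gamma$. Put
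$$B_t=\Phi W\Pi_tW^\dagger\Phi^\dagger,\qquad A_{t+1}=A_t+B_t .$$
The outputs $b_i$ are the images under $W$ of the basis vectors of all the $\Pi_t$.

Since $0\preceq B_t\preceq I$ and $0\preceq K_t\preceq I$, the Woodbury identity gives
$$K_{t+1}=K_t-K_tB_t^{1/2}\big(I+B_t^{1/2}K_tB_t^{1/2}\big)^{-1}B_t^{1/2}K_t\preceq K_t-\tfrac12K_tB_tK_t .$$
So the potential $\operatorname{tr}(K_t\varrho)$, which lies in $[0,1]$, drops by at least $\operatorname{tr}(\Pi_t\varrho_t)/2$ in round $t$.

Call round $t$ *unfinished* if $\|\varrho^{1/2}K_t\Phi\chi\|>\zeta$. In such a round, (7) shows that $\max_{v\in\mathcal V_R}\langle v|\varrho_t|v\rangle$ has mean at least $2\gamma$. It is therefore at least $\gamma$ with probability at least $\gamma$. By (6) and Lemma 2.5, we get $\operatorname{tr}(\Pi_t\varrho_t)\ge\gamma/4$ with probability at least $\gamma/4$.

Thus each unfinished round lowers the potential by at least $\gamma^2/32$ in expectation. The expected number of such rounds is at most $32/\gamma^2$. With probability at least $1/2$, then, some round $t$ is not unfinished.

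For this $t$, take $\Xi=(I-K_t)\Phi\chi=A_tK_t\Phi\chi$. It satisfies both required inequalities. Its coefficients are $c_i=\langle\Phi b_i|K_t\Phi\chi\rangle$ for the vectors found before round $t$, and zero for the rest. Finally,
$$\|c\|^2=\langle\Phi\chi|K_tA_tK_t|\Phi\chi\rangle\le1.\qquad∎$$

The filter comes from the following lemma, which is proved in Appendix A.

**Lemma 3.8.** *There is a polynomial-time routine $\mathsf{Decouple}(W)$ that outputs an implementable contraction $\Phi$ on the ancillas. With inverse-polynomial probability, $\Phi$ has rank one and $\|\Phi g\|\ge\beta^2$.*

These pieces give the correctness of the whole algorithm.

**Theorem 3.9.** *With probability at least $2/3$, the output of Algorithm 1 satisfies the guarantee of Theorem 1.2.*

*Proof.* We always record a circuit for $|0^n\rangle$ as well, so that some circuit passes the purity test. Take enough swap tests that all estimates in Line 4 are accurate, except with probability $1/20$.

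The selected state $\sigma$ then has $\|\sigma\|\ge\operatorname{tr}(\sigma^2)\ge1-4\tau$. So it is within trace distance $4\tau$ of its top eigenvector $\xi$. This settles the case $\mathsf{OPT}\le\varepsilon$.

Otherwise $\mathsf{OPT}>16\tau$, and we let $\phi$ be an optimal state. By Lemmas 3.4 and 3.5, with probability at least $7/8$ some $W$ in Line 3 has $\langle\Omega|H|\Omega\rangle=O(L)$. For this $W$, except with probability $1/20$, there is a repetition in which Lemma 3.8 succeeds and Lemma 3.7 succeeds for $\chi=\phi\otimes g$. Consider that repetition.

Let the unit vector $f$ span the range of $\Phi$. Write $\Phi g=sf$, where $|s|\ge\beta^2$, and write $\Phi b_i=\xi_i\otimes f$. Lemma 3.6 implies $\alpha\succeq\beta|g\rangle\langle g|$, so $\Phi\alpha\Phi^\dagger\succeq\beta^5|f\rangle\langle f|$. Divide the vector from Lemma 3.7 by $s$. We obtain $\xi^*=\sum_ic_i^*\xi_i$ with
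$$\|c^*\|\le\beta^{-2},\qquad\|\xi^*\|\le1,\qquad\|\rho^{1/2}(\phi-\xi^*)\|\le\beta^6\cdot\beta^{-5/2}\cdot\beta^{-2}\le\tau .$$

Define the matrices $G_{ik}=\langle\xi_i|\xi_k\rangle$ and $O_{ik}=\langle\xi_i|\rho|\xi_k\rangle$, and the ratio
$$\mathcal R(c):=\frac{c^\dagger Oc}{c^\dagger Gc+\beta^5\|c\|^2}.\tag{8}$$
Then $\mathcal R(c^*)\ge(\mathsf{OPT}-2\tau)/(1+\tau)\ge\mathsf{OPT}-3\tau$.

Line 3(c) estimates $G$ and $O$ to operator norm $\beta^6$. This changes the numerator and the denominator of (8) by at most $\tau$ times the denominator. It therefore changes $\mathcal R$ by at most $3\tau$, uniformly in $c$. The maximizer $c$ of the estimate, which is a generalized eigenvector, has $\mathcal R(c)\ge\mathsf{OPT}-9\tau$.

After normalization, $\sum_ic_i\xi_i$ has fidelity at least $\mathcal R(c)$ with $\rho$. Before normalization, its squared norm is at least $c^\dagger Oc\ge\tau\beta^5\|c\|^2$. A linear combination of circuits therefore prepares it, tensored with $f$, with inverse-polynomial heralded probability. Polynomially many attempts give a circuit whose output is within trace distance $\tau$ of it.

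This circuit has purity at least $1-2\tau$ and overlap at least $\mathsf{OPT}-10\tau$ with $\rho$. It passes the purity test, so the selected state has $\operatorname{tr}(\rho\sigma)\ge\mathsf{OPT}-12\tau$. We conclude that $\langle\xi|\rho|\xi\rangle\ge\mathsf{OPT}-16\tau\ge\mathsf{OPT}-\varepsilon$. ∎

### 3.2 Time Complexity

The width $\ell$ depends only on $d$ and $D$. So the registers passed to Lemma 3.2 have constant dimension, $\eta$ is constant, and every grid search has constantly many parameters.

Each round of Line 2 begins with at most $\lceil4L/\tau\rceil$ classical tuples. Their entries are zero, density matrices, or averages of shadows, and hence are bounded. Nothing else except the number $E$ passes between rounds. Every round therefore obeys the same polynomial time bound.

In Line 3, each sweep runs on registers of $O(L)$ qubits, which have polynomial dimension. Its output is an explicit list of matrix product states. The circuit for $K_t$ is built from these lists and does not call the circuits for earlier $K$'s. Block-encodings are thus nested only to constant depth, including those in Appendix A.

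The total time, and hence the number of copies, is $\tau^{-O(1)}=(n/\varepsilon)^{O(1)}$ up to a constant factor. Together with Theorem 3.9, this proves Theorem 1.2.

## 4 Discussion and Open Problems

The exponent in our runtime grows very quickly with $d$ and $D$, and we make no claim of practicality. Can the runtime be made $f(d,D)\cdot(n/\varepsilon)^{O(1)}$, with an absolute exponent?

Can the hypothesis be made shallow if we allow time $f(\varepsilon)\cdot\mathsf{poly}(n)$, along with ancillas and a larger constant depth? For product states, a proper algorithm with such a runtime is known [BHN26].

Finally, we used the geometry in two essential places: large cells have thin boundaries, and constantly many tilings cover every ball. Both properties fail on expanders. Agnostic tomography of constant-depth circuits with arbitrary connectivity is not addressed by our methods.

## Appendix A: Decoupling the Ancillas

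Here we prove Lemma 3.8. We cannot simply filter onto an eigenvector of $\alpha$, because its spectrum may be degenerate. Instead we construct a space of implementable operators that nearly contains a rank-one operator. We then show that a random member of this space has a useful isolated eigenvalue.

### A.1 A Space of Operators

Let $\theta$ be the function that equals $0$ below $\beta/4$, equals $1$ above $\beta/2$, and is linear in between. Put $\Theta=\theta(\alpha)$. This operator is implementable, has rank at most $4/\beta$, and satisfies $\Theta^2\preceq(4/\beta)\alpha$.

Let $g_0$ be the component of $g$ in the eigenspaces of $\alpha$ below $\beta/2$. Since $\alpha\succeq\beta|g\rangle\langle g|$,
$$\beta\|g_0\|^4\le\langle g_0|\alpha|g_0\rangle\le(\beta/2)\|g_0\|^2 .$$
Thus $\|\Theta g\|^2\ge1/2$. The vector $u:=\lambda^{1/4}\Theta g$ therefore has $\beta/2\le\|u\|^2\le1$.

For a vector $\Xi$ on system and ancillas, put $T(\Xi)=\operatorname{tr}_{\mathrm{sys}}|\Xi\rangle\langle\Omega|$. Then $T(\phi'\otimes g)=\sqrt\lambda\,|g\rangle\langle g|$. Let $\omega$ be the system marginal of $\Omega$. Expanding in a Schmidt basis of $\Omega$ gives
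$$\|\alpha^{1/2}T(\Xi)\|_2=\|(\omega\otimes\alpha)^{1/2}\,\Xi\|.\tag{9}$$

Put $\delta=\beta^2/48$ and $\zeta=\delta^2\sqrt\beta/200$. The state $\omega\otimes\alpha$ is available from two copies of $\Omega$. Run $\mathsf{Boost}(W,I,\omega\otimes\alpha,\zeta)$ to obtain $b_1,\dots,b_M$. For $y\in\mathbb C^M$, let $X(y)$ be the Hermitian part of
$$\sum_iy_i\,\Theta\,T(b_i)\,\Theta .$$
The map $X$ is real-linear, and $\|X(y)\|\le\sqrt M\|y\|$.

Apply Lemma 3.7 with $\chi=\phi'\otimes g$, and use (9). With probability at least $1/2$, some $c$ with $\|c\|\le1$ satisfies
$$\big\|X(c)-|u\rangle\langle u|\big\|\le2\zeta/\sqrt\beta=\delta^2/100.\tag{10}$$
In particular, $\|c\|\ge\beta/(4\sqrt M)$. Condition on this event. The algorithm does not need to know $c$.

### A.2 Isolating an Eigenvector

Draw a standard Gaussian vector $y\in\mathbb R^{2M}\cong\mathbb C^M$ and a uniform number $a\in[-4M,4M]$. Let $h$ be the piecewise linear function that equals $1$ within distance $\delta/4$ of $a$ and equals $0$ beyond distance $\delta/2$. The routine $\mathsf{Decouple}$ outputs
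$$\Phi:=h(X(y))\,\Theta ,$$
or $\Phi=0$ if $M=0$ or $\|y\|>3\sqrt M$. This is always an implementable contraction.

*Proof of Lemma 3.8.* Decompose $y=y_\perp+tc$, where $y_\perp$ is orthogonal to $c$ in $\mathbb R^{2M}$. The variable $t$ is independent of $y_\perp$, and its density on $[0,1]$ is at least $\|c\|/5$. With probability at least $1/2$ we have $\|y_\perp\|\le2\sqrt M$. Fix such a $y_\perp$.

Put $X_t=X(y_\perp)+t|u\rangle\langle u|$, and let $x_1(t)\ge x_2(t)\ge\cdots$ be its eigenvalues. Each is continuous and nondecreasing in $t$. Both $X_0$ and $X_1$ have rank at most $4/\beta$, and their traces differ by $\|u\|^2\ge\beta/2$. So some index $i$ has
$$x_i(1)-x_i(0)\ge\beta^2/16=3\delta .$$

Eigenvalues interlace under a rank-one update. For $t\in[0,1]$, this gives
$$x_{i+1}(t)\le x_i(0)\qquad\text{and}\qquad x_{i-1}(t)\ge x_i(1).$$
Consider the interval of times $t$ at which $x_i(t)$ lies in $[x_i(0)+\delta,\ x_i(1)-\delta]$. On this interval, $x_i(t)$ is at distance at least $\delta$ from every other eigenvalue. Its derivative there is $|\langle e_t|u\rangle|^2\le1$, where $e_t$ is the corresponding unit eigenvector.

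The eigenvalue increases by at least $\delta$ across the interval. Hence the derivative is at least $\delta/2$ on a subset of measure at least $\delta/2$. The variable $t$ falls in this subset with probability at least $\delta\|c\|/10$. Given that it does, $|a-x_i(t)|\le\delta/8$ with probability $\delta/(32M)$. Assume that both events occur.

By (10), $\|X(y)-X_t\|\le\delta^2/100$. So $X(y)$ has exactly one eigenvalue $x'$ within $\delta/4$ of $a$, and all its other eigenvalues are at distance at least $\delta/2$ from $a$. If $f$ is the unit eigenvector for $x'$, then $\Phi=|f\rangle\langle f|\Theta$.

We also have $\|(X_t-x')f\|\le\delta^2/100$. The component of $f$ orthogonal to $e_t$ therefore has norm at most $\delta/99$. Since $|\langle e_t|u\rangle|\ge\sqrt{\delta/2}$, we obtain
$$\|\Phi g\|=|\langle f|\Theta|g\rangle|\ge|\langle f|u\rangle|\ge\sqrt\delta/2\ge\beta^2,$$
where the last step uses $\beta\le1/16$. Each event that we conditioned on has at least inverse-polynomial probability. ∎
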